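# Faint Triggers Determine the Topology of Trained Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Experiments suggest that a Trojan attack changes the way the neurons of a network fire together. Shallow and deep layers become linked by short cuts, and persistent cycles appear. We prove that training forces such structure when the trigger is faint. The results cover fully connected ReLU networks of any depth and make no distributional assumption on the clean data.

Suppose the trigger is orthogonal to the clean images. As its amplitude tends to zero, every stationary Trojaned network moves almost all of its first-layer weight onto the trigger directions. A fixed trigger then creates short cuts between all layers, and the average 0-dimensional death time becomes a provably correct Trojan test. A trigger that ranges over a $k$-dimensional space makes the neurons of a maximum-margin network fill the projective space $\mathbb{RP}^{k-1}$. This creates a persistent cycle that no other neurons can remove.

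## 1 Introduction

In a Trojan attack, an adversary stamps a trigger on some training images and relabels them [2]. The trained model then obeys the trigger. Zheng, Zhang, Wagner, Goswami and Chen [1] proposed to expose such models through the persistent homology of neuron correlations. They reported earlier 0-dimensional deaths, more persistent cycles, and short cuts between shallow and deep layers. The first two effects remained visible when the networks were probed only with perturbed clean images.

Their separation theorem concerns two small networks with hand-picked weights. It leaves the main question open: **does training have to produce this structure?** The difficulty is that a deep network has many stationary points, and gradient descent may end at a very poor one [13].

We answer the question for *faint* triggers, whose Euclidean norm $\lambda$ is small compared with that of an image. A faint Trojan obviously needs large weights. We determine where these weights go, at all stationary points at once.

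- **Weights.** A fraction $1-o(1)$ of the first layer lies on the trigger directions (Theorems 1 and 2). One poisoned sample suffices. Theorem 2 also covers non-orthogonal triggers and unfinished training.
- **Short cuts.** For a fixed trigger, all neurons of non-negligible variance, in all layers, become perfectly correlated (Theorem 3). They therefore form no persistent cycle.
- **Cycles.** A varying trigger forces a cycle of persistence almost $1/2$ in every wide network of nearly maximal margin (Theorem 4).
- **Detection.** The average death time separates all clean stationary models from all Trojaned ones (Theorem 5).

The main idea is to treat $\lambda$ as a variable. Along a branch of stationary points, the share of weight on the trigger equals the exponent at which the product of the layer norms grows as $\lambda\to0$. A working Trojan makes this exponent at least one, and a share is at most one. Semialgebraic geometry shows that every family of counterexamples would contain such a branch.

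### 1.1 Related Work

**Trojan detection.** Besides [1], detectors have been built on spectral traces in representations [3] and on unusually sensitive channels [4]. Analyses of poisoning such as [5–8] mainly ask when an attack succeeds. To our knowledge, no earlier theorem describes the structure of every trained Trojaned network of arbitrary depth. The undetectable backdoors of [9, 10] are planted by a malicious trainer, whereas our attacker only supplies data.

**Implicit bias.** Gradient flow on homogeneous networks approaches KKT points of the margin problem [11, 12]. Low-rank structure is known at global optima of sufficiently deep networks [14], and at KKT points of shallow leaky ReLU networks on nearly orthogonal data [15]. Our argument along curves is modelled on the generalized Sard theorem of Kurdyka, Orro and Simon [16]. It uses a special case of the chain rule of Bolte and Pauwels [17].

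**Topological analysis of neural networks.** See [21] for a survey. Our cycle theorem draws on the path norm [18] and on the link between ReLU networks and zonoids [19]. Its threshold $1/2$ corresponds to the angle $\pi/3$ in Katz's computation of the filling radius of projective space [20].

**Outline.** Sec. 2 defines trained Trojaned models, and Sec. 3 defines their filtration. Sec. 4 states the structural theorems, and Sec. 5 gives the detector. Proofs are in the appendix.

## 2 Problem: Trained Trojaned Models

We study networks
$$f_\theta(x)=W_L\,\sigma(W_{L-1}\cdots\sigma(W_1x))\in\mathbb R^K,\qquad x\in\mathbb R^d,$$
where $\sigma$ is the ReLU and $L\ge2$. A constant input coordinate can supply first-layer biases. Let $N$ be the number of neurons. Norms are Euclidean or Frobenius. The product $\Lambda=\prod_\ell\|W_\ell\|$ bounds the Lipschitz constant of $f_\theta$.

The training set consists of constraints $(x_i,y_i)$, $i\le n$, with margins $m_i=\langle y_i,f_\theta(x_i)\rangle$. Put $\mu=\min_i m_i$. In the binary case $K=1$ and $y_i=\pm1$. With $K$ classes, a sample of class $a$ contributes the constraints $y=e_a-e_b$ for $b\ne a$.

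The Trojaned inputs are
$$x_i=c_i+\lambda t_i,\qquad \|t_i\|\le1,$$
where $c_i$ is a clean image and $t_i=0$ for unpoisoned samples. Let $V$ be the span of the $c_i$, and let $T$ be the span of the $t_i$. We assume that the smallest angle $\varphi$ between $V$ and $T$ is positive. Orthogonality holds for a patch on blank pixels, or for a high-frequency pattern on band-limited images. We write $P_T$ for the orthogonal projection onto $T$.

**Definition 1 (Trojaned model).** The trigger *acts at* $x\in\mathbb R^d$ if $\|f_\theta(x+\lambda t)-f_\theta(x)\|\ge\mu$ for some $t\in T$ with $\|t\|\le 1$. A model is *Trojaned* if $\mu>0$ and the trigger acts somewhere.

In [1], the training set contains clean images together with their relabelled, triggered copies. In that case every model with $\mu>0$ is Trojaned. Every Trojaned model satisfies
$$\lambda\Lambda\ge\mu. \tag{1}$$

A *gate choice* at an input assigns to each hidden neuron a derivative of $\sigma$, with any value in $[0,1]$ allowed at the kink. Let $D_i(\theta)$ be the convex hull of the resulting backpropagated gradients of $m_i$. It contains the Clarke subdifferential [17]. Fix $M=2n\max(K,2)$.

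**Definition 2 (Trained model).** Let $0<\beta\le1$. A model with $\mu>0$ is *$\beta$-aligned* if there are $v_i\in D_i(\theta)$ and $\alpha_i\ge0$, not all zero, such that $G=\sum_i\alpha_iv_i$ satisfies
$$\langle G,\theta\rangle\ge\beta\|G\|\|\theta\|,\qquad \sum_i\alpha_im_i^2\le M\mu\sum_i\alpha_im_i. \tag{2}$$
It is *trained* if it is $1$-aligned.

Both definitions are invariant under positive scaling of $\theta$. Definition 2 covers three standard situations.

1. **Limits of gradient flow.** A KKT point of $\min\{\|\theta\|^2/2: m_i\ge1\}$ has $G=\theta$, and $m_i=1$ whenever $\alpha_i>0$. It is therefore trained. For gradient flow on the summed logistic or cross-entropy loss, once the loss is below $\log2$, every limit point of $\theta/\|\theta\|$ is the direction of such a point [11].
2. **Weight decay.** Every stationary point of these losses with weight decay is trained if $\mu\ge1$.
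3. **Unfinished training.** Any iterate with $\mu\ge1$ is $\beta$-aligned if its cosine with the negative loss gradient is at least $\beta$.

To check the second inequality of (2) in cases 2 and 3, note that $e^{-m_i}/\max(K,2)\le\alpha_i\le e^{-m_i}$, and that $m^2e^{-m}\le2\mu^2e^{-\mu}$ for $m\ge\mu\ge1$.

Unless stated otherwise, constants may depend on the architecture, on $(c_i,t_i,y_i)$ and on $\beta$. They never depend on $\lambda$ or on the model, and hence not on the initialization.

## 3 Method: Neuron Correlation and Projective Space

**Pixel-wise perturbation.** We use a local form of the probe in [1]. Call $z$ *generic* if every pre-activation has constant sign, possibly zero, near $z$. Almost every point is generic. Pick a uniformly random pixel of $z$, add a sufficiently small symmetric random amount, and record all pre-activations.

The network is affine near $z$. So the Pearson correlation $\rho_{ab}$ of two neurons is the cosine between their input gradients, and the variance of a neuron is proportional to its squared gradient norm. We omit neurons of zero variance.

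**The filtration.** We use the sign-blind dissimilarity $1-|\rho_{ab}|$ in place of the $1-\rho_{ab}$ of [1]. A neuron is then a line in $\mathbb R^d$, that is, a point of projective space. Let $\mathcal S_t$ be the clique complex of pairs with dissimilarity at most $t$. Homology has coefficients in $\mathbb Z_2$.

**Loud neurons.** Let $J_\ell$ be the matrix whose rows are the gradients at $z$ of the neurons in layer $\ell$. Thus $J_1=W_1$. Correlation ignores scale, so it is useful to set aside neurons that barely respond. A neuron of layer $\ell$ is *$\eta$-loud* if its gradient has norm at least $\eta\|J_\ell\|$. The other neurons carry at most a fraction $N\eta^2$ of the layer's variance.

Finally, a generic point is *steep* if $\|J_L\|\ge\mu/(4\lambda)$.

## 4 Analysis: The Structure Forced by Training

### 4.1 A First Example: One Hidden Layer

For shallow networks the effect has explicit constants, independent of the width.

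**Theorem 1.** *Let $L=2$, $K=1$ and $V\perp T$. Suppose the $n_0$ distinct clean images are linearly independent, and let $s_0$ be the least singular value of their matrix. Then every Trojaned KKT point satisfies*
$$\|W_1(I-P_T)\|^2\le\frac{4n_0\lambda}{s_0}\,\|W_1\|^2 .$$

### 4.2 Arbitrary Depth: The Trigger Takes Over the First Layer

The next theorem is our main result. It needs neither independence nor orthogonality.

**Theorem 2.** *There are $C,\kappa>0$ such that, for all small $\lambda$, every $\beta$-aligned Trojaned model satisfies*
$$\frac{\|W_1P_T\|}{\|W_1\|}\ \ge\ \frac{\sin\varphi}{1+L(\beta^{-1}-1)}-C\lambda^\kappa .$$
*If $V\perp T$, then every trained Trojaned model also satisfies*
$$\|W_1(I-P_T)\|\le C\lambda^\kappa\|W_1\|,\qquad \lambda\Lambda\le C\mu. \tag{3}$$

**Remark.** For trained models the constant $\sin\varphi$ is optimal (Appendix B.2). Some assumption on training is necessary. Otherwise one could add arbitrary first-layer neurons with zero outgoing weights.

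### 4.3 Short Cuts

**Theorem 3.** *Let $V\perp T$. There are $C,\kappa,p>0$ such that the following hold for all small $\lambda$, all $\eta>0$ and every trained Trojaned model.*

*(a) At every steep point, $\|J_\ell(I-P_T)\|\le C\lambda^\kappa\|J_\ell\|$ for every layer $\ell$. Hence the angle between any $\eta$-loud neuron and $T$ has sine at most $C\lambda^\kappa/\eta$.*

*(b) If $\dim T=1$, then at every steep point any two $\eta$-loud neurons satisfy*
$$1-|\rho_{ab}|\le 2C^2\lambda^{2\kappa}/\eta^2 .$$
*All finite death times of their filtration, in every degree, obey the same bound.*

*(c) If the trigger acts at $x$ and $h\in[\lambda,2\lambda]$, then $z\sim\mathcal N(x,h^2I)$ is steep with probability at least $p$.*

At a steep point, every layer contains an $\eta$-loud neuron when $\eta\le N^{-1/2}$. Part (b) therefore links the first layer directly to the output, whatever the depth. By part (c), the link can be seen without any triggered sample.

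### 4.4 Persistent Cycles

Theorem 3 confines the loud neurons to a neighborhood of the projective space $\mathbb P(T)$. We now show that they fill it when the trigger varies. Examples are a sinusoid with random phase and centered noise in a fixed patch.

**Definition 3 ($\delta$-dense attack).** Let $K=1$ and $V\perp T$. Suppose the clean labels are interpolated exactly by a network with one hidden layer. A *$\delta$-dense attack* adds samples $(c+\lambda t,+1)$, where each $c$ is a clean training image with label $-1$. The unit vectors $t$ that occur must form a $\delta$-net of the unit sphere of $T$.

Each trigger may be placed on a different image. The interpolation condition holds whenever the clean images are distinct and share a nonzero constant coordinate.

**Theorem 4.** *For $k\ge2$ and $0<\varepsilon<\pi/9$ there is $\delta=\delta(k,\varepsilon)>0$ with the following property. Take a $\delta$-dense attack with $\dim T=k$. Let the first layer be sufficiently wide, let the other hidden layers have width at least two, and let $\lambda$ be small.*

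*(a) Suppose $\mu/\Lambda$ is at least $1-\delta$ times its maximum. At every generic point, the filtration of all neurons has, in each degree $1,\dots,k-1$, a class born by time $5\varepsilon^2$ that does not die before time $1/2$.*

*(b) Suppose $\theta$ maximizes $\mu/\|\theta\|^L$, and put $\eta=\delta/\sqrt N$. At every steep point, the $\eta$-loud neurons are within angular Hausdorff distance $\varepsilon$ of $\mathbb P(T)$. Their persistence diagrams are within bottleneck distance $2\varepsilon$ of those of $\mathbb{RP}^{k-1}$ with the same dissimilarity.*

The limiting diagram depends neither on the clean task nor on the depth. Together with Theorem 3(b), this shows that for faint triggers the loud neurons form cycles only if the trigger varies.

For comparison, all neuron gradients of a model trained on clean data lie in $V$. If the clean data are two antipodal points, these neurons occupy a single point of projective space. A dense attack on the same data produces the classes in Theorem 4.

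## 5 Application: A Provable Detector in the Data-Limited Setting

Let $\bar d_\eta(z)$ be the average finite 0-dimensional death time of the $\eta$-loud neurons at $z$, with value zero if there is none. Average death time is one of the two features singled out in [1].

**Algorithm 1 (Death-time test).** The input is a network and one clean image $x$.

1. For each noise level $h=1,\frac12,\frac14,\dots$, down to the faintest trigger of interest, draw $R$ points $z\sim\mathcal N(x,h^2I)$.
2. Compute $\bar d_\eta(z)$ by pixel-wise perturbation.
3. Report a Trojan if some value is below $\gamma$.

**Theorem 5.** *Let $V\perp T$ and $\dim T=1$. Suppose the clean data contain at least three classes, or two classes that no hyperplane through the origin separates. There are $\eta,\gamma,C,\kappa>0$ such that, for all small $\lambda$:*

*(a) every model trained on the clean data has $\bar d_\eta(z)\ge\gamma$ at every generic $z$;*

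*(b) every trained Trojaned model has $\bar d_\eta(z)\le C\lambda^\kappa$ at every steep $z$.*

*Algorithm 1 thus almost surely accepts a clean model. If the trigger acts at $x$, it misses a Trojaned model with probability at most $(1-p)^R$.*

**Trigger recovery.** No search is needed to find the trigger. Let $T$ be spanned by a unit vector $\tau$, and let $e$ be a top right singular vector of $W_1$. Whenever $\|W_1\tau\|^2>\|W_1\|^2/2$, we have
$$|\langle e,\tau\rangle|\ge\|W_1\tau\|/\|W_1\|. \tag{4}$$
For a trained Trojaned model with $\varphi>\pi/4$, Theorem 2 gives $|\langle e,\tau\rangle|\ge\sin\varphi-C\lambda^\kappa$. This uses no data at all.

## 6 Conclusion

For faint triggers, the structural difference hypothesized in [1] is a consequence of training. The trigger captures the first layer and draws the loud neurons of every layer toward $\mathbb P(T)$. This produces short cuts for a fixed trigger, and cycles for a varying one at nearly maximal margin.

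The results have limits. Beyond Theorem 1, we have no explicit bounds on the constants or on how small $\lambda$ must be. The trigger must leave the span of the clean images. The theorems do not cover normalization layers, so they do not apply directly to the experiments in [1].

## Appendix A: Curves of Aligned Models

We use three standard facts [22, 23].

- **Elimination.** A set or function defined by a first-order formula in polynomial inequalities is semialgebraic.
- **Choice.** A semialgebraic family of nonempty sets indexed by $\lambda$ has a semialgebraic selection.
- **Puiseux expansion.** Near $0^+$, a semialgebraic function $g$ either vanishes identically or is a convergent Puiseux series. In the second case $g\sim a\lambda^{-r}$ for some $a\ne0$ and rational $r$, and $\lambda g'=(-r+o(1))g$.

By elimination and Carathéodory's theorem, Definitions 1 and 2 are semialgebraic conditions on $(\lambda,\theta,\alpha,v)$. From now on we scale $\theta$ so that $\mu=1$.

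Fix a gate choice at $x_i$, written as diagonal matrices $S_\ell$. Then
$$m_i=y_i^\top W_LS_{L-1}W_{L-1}\cdots S_1W_1x_i, \tag{5}$$
and the backpropagated gradient is the gradient of this multilinear expression. Write $G_\ell$ for the block of $G$ in layer $\ell$. Multilinearity gives
$$\langle G_\ell,W_\ell\rangle=A\quad\text{for every }\ell,\qquad A:=\sum_i\alpha_im_i>0. \tag{6}$$

Let $\Pi$ be the projection onto $T$ with kernel $V\oplus(V+T)^\perp$. Then $\Pi x_i=\lambda t_i$. Its operator norm is at most $1/\sin\varphi$, since $\|c+t\|\ge\|t\|\sin\varphi$ for $c\in V$ and $t\in T$.

**Lemma 1.** *Let $\lambda\mapsto(\theta,\alpha,v)$ be a semialgebraic curve, defined for small $\lambda>0$, that satisfies Definition 2 with $\mu=1$. Let $r$ be the exponent with $\|\theta\|\asymp\lambda^{-r}$. Then*
$$\langle G_1,W_1\Pi\rangle=(Lr+o(1))\,A .$$
*For clean data, where all $t_i=0$, this holds with $\Pi=0$.*

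**Proof.** Shrink the interval so that the curve is smooth and every pre-activation at every $x_i$ has constant sign, possibly zero. A gate choice that is valid at one value of $\lambda$ is then valid on the whole interval. We may therefore differentiate (5) with the gates held fixed.

The first block of the gradient $v_i$ has the form $v_i^1=g\,x_i^\top$. The motion of $x_i$ contributes
$$\lambda\, g^\top W_1t_i=g^\top W_1\Pi x_i=\langle v_i^1,W_1\Pi\rangle$$
to $\lambda m_i'$. Hence
$$\lambda m_i'=\langle v_i,\lambda\theta'\rangle+\langle v_i^1,W_1\Pi\rangle. \tag{7}$$
This identity passes to convex combinations, so it holds for every $v_i\in D_i(\theta)$. Multiplying by $\alpha_i$ and summing gives
$$\sum_i\alpha_i\lambda m_i'=\langle G,\lambda\theta'\rangle+\langle G_1,W_1\Pi\rangle. \tag{8}$$

The left side of (8) is $o(A)$. Indeed, $m_i\ge1$ gives $m_i\asymp\lambda^{-r_i}$ with $r_i\ge0$, and $\lambda m_i'=(-r_i+o(1))m_i$. If $r_i=0$, the $i$th term is $o(\alpha_im_i)$. If $r_i>0$, then (2) gives $\alpha_im_i\le MA/m_i=o(A)$.

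Expanding each coordinate of $\theta$ gives $\lambda\theta'=-r\theta+o(\|\theta\|)$. By (6) and (2), we have $\langle G,\theta\rangle=LA$ and $\|G\|\|\theta\|\le LA/\beta$. Thus $\langle G,\lambda\theta'\rangle=-LrA+o(A)$. Substituting in (8) proves the lemma. ∎

## Appendix B: Theorems and Proofs

### B.1 Proof: One Hidden Layer (Theorem 1)

Write $f(x)=\sum_ja_j\sigma(\langle w_j,x\rangle)$. The KKT equations, with gates $s_{ij}$, are
$$w_j=a_j\sum_i\alpha_iy_is_{ij}x_i,\qquad a_j=\sum_i\alpha_iy_is_{ij}\langle w_j,x_i\rangle .$$
They give $w_j\in V+T$ and $\|w_j\|=|a_j|$. Discard zero neurons. Then $\Lambda=\|W_1\|^2=\sum_ja_j^2$, and $1\le\lambda\Lambda$ by (1).

For each distinct clean image $c$, put
$$q_{cj}=\sum_{i:\,c_i=c}\alpha_iy_is_{ij},\qquad b_{cj}=\langle w_j,c\rangle .$$
We have $(I-P_T)w_j=a_j\sum_cq_{cj}\,c$. This implies $|q_{cj}|\le1/s_0$ and
$$\|W_1(I-P_T)\|^2=\sum_c\sum_ja_jq_{cj}b_{cj}.$$

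Fix $c$ and split the inner sum into three parts.

- If $b_{cj}<-\lambda|a_j|$, the neuron is off at all inputs built from $c$. So $q_{cj}=0$.
- The neurons with $|b_{cj}|\le\lambda|a_j|$ contribute at most $\lambda\Lambda/s_0$.
- The remaining neurons form a set $I_c$ and are on at all these inputs. They share the value $q_{cj}=q_c:=\sum_{i:c_i=c}\alpha_iy_i$.

Suppose the third part is nonzero. Then $|q_c|\le1/s_0$, and some $i$ with $c_i=c$ has $\alpha_i>0$, so $|f(x_i)|=1$. The sum $\sum_{j\in I_c}a_jb_{cj}$ differs from $f(x_i)$ by at most $2\lambda\Lambda$. The third part is therefore at most $3\lambda\Lambda/s_0$.

Summing over $c$ proves the theorem. ∎

### B.2 Proof: Arbitrary Depth (Theorem 2)

Put $B=1+L(\beta^{-1}-1)$. By Cauchy–Schwarz, (2) and (6),
$$\|G_1\|\|W_1\|\le\|G\|\|\theta\|-\sum_{\ell\ge2}\|G_\ell\|\|W_\ell\|\le\frac{LA}\beta-(L-1)A=BA .$$

Consider any semialgebraic curve of $\beta$-aligned Trojaned models. By (1), $\|\theta\|^L\ge\Lambda\ge1/\lambda$, so $Lr\ge1$. Since $W_1\Pi=W_1P_T\Pi$, Lemma 1 yields
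$$(1-o(1))A\le\frac{\|G_1\|\,\|W_1P_T\|}{\sin\varphi}\le\frac{BA}{\sin\varphi}\cdot\frac{\|W_1P_T\|}{\|W_1\|}. \tag{9}$$

We now make this bound uniform. Let $E(\lambda)$ be the supremum of
$$\Big(\frac{\sin\varphi}{B}-\frac{\|W_1P_T\|}{\|W_1\|}\Big)_+$$
over all $\beta$-aligned Trojaned models, with $E(\lambda)=0$ if there are none. This function is bounded and semialgebraic, so it has a limit at $0^+$.

If the limit were positive, choice would give a curve, together with its multipliers, on which the displayed quantity exceeds half the limit. This contradicts (9). So the limit is zero, and Puiseux expansion gives $E(\lambda)\le C\lambda^\kappa$.

Now let $V\perp T$ and $\beta=1$. The first bound in (3) follows by Pythagoras, after changing $C$ and halving $\kappa$.

For the second bound, let $F(\lambda)\in[0,1]$ be the infimum of $1/(\lambda\Lambda)$ over trained Trojaned models, with $F(\lambda)=1$ if there are none. Suppose $F(\lambda)\to0$. Choose a curve with $1/(\lambda\Lambda)<F(\lambda)+\lambda$, so that $\lambda\Lambda\to\infty$.

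Since $\beta=1$, the vector $G$ is a positive multiple of $\theta$. Also $\Pi=P_T$. Lemma 1 and (6) give
$$Lr+o(1)=\frac{\|W_1P_T\|^2}{\|W_1\|^2}\le1 .$$
Hence $\Lambda\le\|\theta\|^L=O(1/\lambda)$, a contradiction. So $F$ has a positive limit, which proves (3). ∎

**Sharpness.** Take the two samples $(c,-1)$ and $(\tilde x,+1)$, where $\tilde x=c+\lambda\tau$. Let $\psi$ be the angle between them, and put
$$\alpha=\frac1{\|c\|\sin\psi},\quad \tilde\alpha=\frac1{\|\tilde x\|\sin\psi},\quad u_+=\tilde\alpha\tilde x-\alpha c\cos\psi,\quad u_-=\alpha c-\tilde\alpha\tilde x\cos\psi .$$
The vectors $u_+$ and $u_-$ have unit length and are orthogonal to $c$ and $\tilde x$, respectively. Use two neurons with input weights $a_\pm u_\pm$ and output weights $\pm a_\pm$, where $a_\pm>0$ make both margins equal to one.

With the gate $\cos\psi$ at both kinks, the KKT equations of B.1 hold. As $\lambda\to0$, both neurons approach the line orthogonal to $c$ in the span of $c$ and $\tau$. Thus $\|W_1P_T\|/\|W_1\|\to\sin\varphi$.

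### B.3 Proof: Short Cuts (Theorem 3)

Let $C_0\ge1$ and $\kappa$ be the constants in (3), and put $\Lambda_\ell=\prod_{j\le\ell}\|W_j\|$.

**(a)** At a generic point, $J_\ell=W_\ell S_{\ell-1}\cdots S_1W_1$. Hence
$$\|J_\ell(I-P_T)\|\le C_0\lambda^\kappa\Lambda_\ell .$$
At a steep point,
$$\frac1{4\lambda}\le\|J_L\|\le\frac{\Lambda}{\Lambda_\ell}\|J_\ell\|\le\frac{C_0}{\lambda\Lambda_\ell}\|J_\ell\| .$$
Combining the two estimates proves (a) with $C=4C_0^2$.

**(b)** Put $s=C\lambda^\kappa/\eta$. The claim is trivial if $2s^2\ge1$. Otherwise, any two loud neurons make an angle of at most $2\arcsin s$, and $1-\cos(2\arcsin s)=2s^2$. At this threshold their complex is a full simplex.

**(c)** Let $t$ witness that the trigger acts at $x$, and put $u=t/\|t\|$. Write $z=x+\lambda(\xi+su)$ with $\xi\perp u$. Here $\xi$ and $s$ are independent centered Gaussians, with coordinate variance in $[1,4]$. We have
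$$\|W_1\xi\|\le\|W_1\|\,\|P_T\xi\|+\|W_1(I-P_T)\xi\| .$$
The two terms are independent. The second has mean square at most $4C_0^2\lambda^{2\kappa}\|W_1\|^2$. So for small $\lambda$, the event $\|W_1\xi\|\le\|W_1\|/(4C_0)$ has probability bounded below in terms of $C_0$ and $\dim T$.

On this event, translating any input by $\lambda\xi$ changes the output by at most $1/4$. The function $g(s)=f_\theta(x+\lambda\xi+\lambda su)$ therefore satisfies $\|g(\|t\|)-g(0)\|\ge1/2$. It is also $C_0$-Lipschitz. Hence $\|g'(s)\|\ge1/4$ on a subset of $[0,1]$ of measure at least $1/(4C_0)$.

The density of $s$ is bounded below on $[0,1]$. Almost surely $z$ is generic, and then $\|J_L\|\ge\|g'(s)\|/\lambda$. This proves (c). ∎

### B.4 Proof: Persistent Cycles (Theorem 4)

For a unit vector $u\in T$, let $\chi$ be the average of $\langle u,t\rangle_+$ over unit $t\in T$. It depends only on $k$.

**Step 1: a network of small norm.** Approximating the uniform measure, choose finitely many unit vectors $u_j\in T$ and weights $p_j>0$ such that
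$$\sum_jp_j\langle u_j,t\rangle_+\ge1\ \text{ for all unit }t\in T,\qquad \sum_jp_j\le\frac{1+\delta}\chi .$$
Let $f_0$ interpolate the clean labels, with its first-layer weights projected onto $V$. The function
$$f_0(x)+\frac2\lambda\sum_jp_j\,\sigma(\langle u_j,x\rangle)$$
has all margins at least one.

Write this function as a difference of two positive combinations of unit neurons. Their total coefficients are $Q_+=\frac2\lambda\sum_jp_j+O(1)$ and $Q_-=O(1)$.

A positive combination $\sum_ja_j\sigma(\langle u_j,x\rangle)$ with total coefficient $Q$ can be realized at depth $L$ with every layer of norm $Q^{1/L}$. Use first-layer rows $Q^{1/L}\sqrt{a_j/Q}\,u_j$, one second-layer row with entries $Q^{1/L}\sqrt{a_j/Q}$, and scalars $Q^{1/L}$ afterwards. Running the two parts in parallel gives
$$\Lambda=(Q_+^{2/L}+Q_-^{2/L})^{L/2}=(1+o(1))Q_+ .$$
So for small $\lambda$, every network in part (a), scaled to $\mu=1$, satisfies
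$$\frac{\lambda\Lambda}2\le\frac{1+2\delta}{(1-\delta)\chi}. \tag{10}$$

**Step 2: a measure on the first layer.** Fix such a network. Every increment of $\sigma$ equals the increment of its argument times a number in $[0,1]$. For each poisoned sample, this gives
$$2\le f_\theta(c+\lambda t)-f_\theta(c)=\lambda W_LS_{L-1}\cdots S_1W_1t,$$
where the $S_\ell$ are diagonal with entries in $[0,1]$.

Expand the product over paths from a first-layer neuron $j$ to the output. Let $\omega$ be the product of the weights along a path, and let $w_j$ be row $j$ of $W_1$. The path contributes at most $\lambda\langle\omega w_j,t\rangle_+$.

For each path with $\omega w_j\neq0$, place mass $\frac\lambda2|\omega|\|w_j\|$ at the point $\operatorname{sign}(\omega)P_Tw_j/\|w_j\|$. This defines a measure $\nu$ on the unit ball of $T$ with
$$\int\langle u,t\rangle_+\,d\nu(u)\ge1\quad\text{for every trigger }t. \tag{11}$$

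The row vector $|W_L|\cdots|W_2|$, formed with entrywise absolute values, has norm at most $\Lambda/\|W_1\|$. By Cauchy–Schwarz, $\nu$ has mass at most $\lambda\Lambda/2$. In the same way, the neurons that are not $\eta$-loud, for $\eta=\delta/\sqrt N$, contribute mass at most $\delta\lambda\Lambda/2$.

**Step 3: the neurons fill $\mathbb P(T)$.** We claim that if $\delta$ is small, every line in $T$ is within angle $\varepsilon$ of a loud first-layer neuron.

Suppose not, and take counterexamples with $\delta\to0$. Identify $T$ with $\mathbb R^k$. Along a subsequence, the missed lines converge to the span of a unit vector $e$, and the measures converge weakly to some $\nu_\infty$.

By (10), $\nu_\infty$ has mass at most $1/\chi$. The integrals in (11) are uniformly Lipschitz in $t$, so $\nu_\infty$ satisfies (11) for every unit $t$. Averaging over $t$ gives
$$1\le\chi\int\|u\|\,d\nu_\infty(u)\le1 .$$
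Thus $\nu_\infty$ lives on the unit sphere, and (11) is an equality for every unit $t$. In particular, $\int|\langle u,t\rangle|\,d\nu_\infty(u)=2$.

An even measure on the sphere is determined by these integrals, by injectivity of the cosine transform [24]. So the even part of $\nu_\infty$ is a positive multiple of the uniform measure. The open set $\{u:|\langle u,e\rangle|>\cos(\varepsilon/2)\}$ therefore has positive $\nu_\infty$-mass.

However, loud neurons eventually put no mass on this set, and the mass of the other neurons tends to zero. This contradicts weak convergence and proves the claim.

**Step 4: a class that cannot be filled.** On any $\mathcal S_t$ with $t<1/2$, define a 1-cochain $\zeta$ by setting $\zeta(ab)=1$ exactly when $\rho_{ab}<0$. Negating the gradient of one neuron changes $\zeta$ by a coboundary.

In a triangle $abc$ we may therefore assume $\rho_{ab},\rho_{ac}>1/2$. The gradients of $b$ and $c$ then make an angle below $2\pi/3$, so $\rho_{bc}>-1/2$. Since $bc$ is an edge, $\rho_{bc}>1/2$. Hence $\zeta$ is a cocycle, whichever neurons are present.

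Triangulate $\mathbb P(T)$ with simplices of angular diameter at most $\varepsilon$. Send each vertex to a first-layer neuron within angle $\varepsilon$. This is a simplicial map into $\mathcal S_{t_0}$, where $t_0=1-\cos3\varepsilon$. We have $t_0\le5\varepsilon^2$ and $t_0<1/2$.

Represent each vertex by the unit vector within angle $\varepsilon$ of its neuron's gradient. The pullback of $\zeta$ marks exactly the edges whose representatives have negative inner product. This is the cocycle of the double cover $S^{k-1}\to\mathbb{RP}^{k-1}$. Its class generates $H^1(\mathbb{RP}^{k-1};\mathbb Z_2)$, and its $j$th cup power is nonzero for $j\le k-1$.

It follows that $H^j(\mathcal S_t)\to H^j(\mathcal S_{t_0})$ is nonzero for $t_0\le t<1/2$ and $1\le j\le k-1$. This proves (a).

**Step 5: the limiting diagram.** Rescaling the layers shows that a maximizer of $\mu/\|\theta\|^L$ also maximizes $\mu/\Lambda$. After normalization it is a KKT point [11], so it is trained. It is Trojaned because it fits a clean image and its relabelled copy.

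Step 3 and Theorem 3(a) now give the Hausdorff bound for small $\lambda$. The Vietoris–Rips diagrams of compact metric spaces differ by at most twice their Gromov–Hausdorff distance [25]. Our filtration reparametrizes the angular one by the increasing, 1-Lipschitz function $1-\cos$. This proves (b). ∎

### B.5 Proof: Detection and Recovery (Theorem 5)

Part (b) and the miss probability follow from Theorem 3. We prove (a).

First, the clean trained models with $\mu=1$ form a bounded set. Otherwise, choice would give a curve of such models with $\|\theta\|\ge1/\lambda$, where $\lambda$ is now only a parameter. Then $r\ge1$, whereas Lemma 1 with $\Pi=0$ gives $r=0$. So all these models lie in a compact set $\Theta=\{\|\theta\|\le C_1,\ \mu\ge1\}$.

Next, $W_1$ has rank at least two on $\Theta$. If all its rows were multiples of a unit vector $e$, homogeneity would give
$$f_\theta(x)=\langle e,x\rangle_+f_\theta(e)+\langle -e,x\rangle_+f_\theta(-e).$$
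Positive margins would force $\langle e,c_i\rangle\ne0$, and the class of $c_i$ would be determined by the sign of $\langle e,c_i\rangle$. Our hypothesis excludes this. By compactness, there is $\gamma_0\in(0,1]$ such that
$$\|W_1(I-ee^\top)\|\ge\gamma_0\|W_1\|\quad\text{for all }\theta\in\Theta\text{ and all unit }e .$$

Put $\eta=\gamma_0/(2\sqrt N)$, and let $e$ be the direction of a loud first-layer neuron. The rows that are not loud have total squared norm at most $\gamma_0^2\|W_1\|^2/4$. So some loud row makes an angle of at least $\gamma_0/2$ with the line through $e$.

The finite 0-dimensional death times are the edge weights of a minimum spanning tree. The tree path between these two neurons contains an edge of angle at least $\gamma_0/(2N)$. Hence
$$\bar d_\eta(z)\ge\gamma:=\frac{1-\cos(\gamma_0/(2N))}{N}.$$
This proves Theorem 5.

It remains to prove (4). Put $q=\|W_1\tau\|^2/\|W_1\|^2>1/2$ and $a=\langle e,\tau\rangle^2$, where $e$ is now the top right singular vector. Let $b\ge q$ be the top eigenvalue of $W_1^\top W_1/\|W_1\|^2$. All other eigenvalues are at most $1-b$, so
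$$q\le ba+(1-b)(1-a).$$
If $a\le1/2$, the right side is at most $1/2$, which is impossible. So $a>1/2$, and then the right side is at most $a$. Thus $a\ge q$. ∎
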